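\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem,xspace}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Adap}{\textnormal{\textsc{Adap}}\xspace}
\newcommand{\Alg}{\mathcal A}
\newcommand{\Ad}{\mathcal A_{\mathrm{ADAP}}}
\newcommand{\Dist}{\mathcal D}
\newcommand{\Pool}{\mathcal P}
\newcommand{\EE}{\mathbb E}
\newcommand{\rewcost}{c_{\mathrm{rew}}}
\newcommand{\vercost}{c_{\mathrm{ver}}}

\title{Generate-Rank-Verify by Budget Comparison:\\ A Short Proof of the ADAP Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

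\begin{document}
\maketitle

\begin{abstract}
A search procedure that samples answers from a language model must divide its spending between drawing scored candidates and checking them. Dughmi, Haghifam and Kalayci proposed the policy ADAP for this task. They proved that, if the chance of passing the check is non-decreasing in the score, its expected cost is at most $154$ times that of the best policy that knows the instance. We give a one-page proof of this theorem, for the same policy and under the same assumptions, with the constant $32$. The proof observes that a single round of ADAP is at least as likely to succeed as any policy confined to a comparable budget. It needs no description of the optimal policy and no concentration inequality, and it bounds every quantile of the cost as well as the mean.
\end{abstract}

\section{Introduction}

A common way to solve a hard problem with a language model is to sample many answers, order them with an inexpensive reward model, and pass the most promising ones to an expensive verifier. How many answers to sample, and how many to check, depends on the prompt and is not known beforehand. Dughmi, Haghifam and Kalayci \cite{DHK26} showed that this ignorance costs only a constant factor. Their main theorem \cite[Theorem~4.2]{DHK26} says that, under a monotonicity assumption, a doubling policy called \Adap has expected cost at most $154$ times the distribution-aware optimum.

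Their proof, the only one we know of, passes through the optimal policy and uses ten lemmas. It solves a Bellman equation for streaming policies, extends the solution to policies that store candidates, and reduces the optimum to score thresholds. It then rounds two probabilities attached to a threshold to powers of two, bounds the failure probability of each later round with a Chernoff estimate, and sums the resulting series numerically.

Is it necessary to understand the optimal policy in order to compete with it? We show that it is not. A policy that has spent at most $t$ has drawn at most $t/\rewcost$ candidates and checked at most $t/\vercost$ of them, where $\rewcost$ and $\vercost$ are the two unit costs. Under such limits, the best chance of success comes from drawing all the candidates first and checking those with the highest scores. Each round of \Adap does just this.

\subsection{Contributions}

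\begin{enumerate}[leftmargin=*]
\item \textbf{A short proof of the guarantee.} We prove the main theorem of \cite{DHK26} from the definitions, using one product formula and one arithmetic lemma. Appendix~\ref{app:adap} contains the whole argument. The dynamic program, the reduction to thresholds, the Chernoff estimate and the numerical series are all gone.

\item \textbf{A stronger conclusion.} The constant drops from $154$ to $32$ with no change to the policy. Moreover, the cost of \Adap is stochastically dominated by $32$ times the cost of any other policy (Theorem~\ref{thm:main}).

\item \textbf{The value of the benchmark.} The original route also produces a formula for the optimal cost. Our proof does not use this formula, but we recover it separately by a short amortization argument (Theorem~\ref{thm:benchmark}).
\end{enumerate}

Running solutions of a budgeted problem at doubling budgets is a classical technique \cite{BCC+94}. What we add is the observation that \Adap already has this form. Appendix~\ref{app:related} discusses earlier work and lists the ingredients we keep from \cite{DHK26}.

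\section{Problem Setup}
\label{sec:setup}

We work in the model of \cite{DHK26}. Fix a prompt, a generator, a reward model and a verifier. The $i$th sampled response has a score $R_i\in\mathbb R$ and a verifier label $V_i\in\{0,1\}$. Policies learn about responses only through these two quantities, so we identify a candidate with its index $i$. We write $[m]=\{1,\dots,m\}$ and $(x)_+=\max\{x,0\}$.

\subsection{Active Search}

\begin{definition}
An \emph{instance} is a pair $(\Dist,h^\star)$, where $\Dist$ is a distribution on $\mathbb R$ and $h^\star:\mathbb R\to[0,1]$ is measurable. The pairs $(R_i,V_i)_{i\ge1}$ are i.i.d., with $R_i\sim\Dist$ and $\Pr(V_i=1\mid R_i)=h^\star(R_i)$. The instance is \emph{feasible} if $\Pr(V_1=1)>0$.
\end{definition}

\begin{definition}
\label{def:policy}
Fix costs $\rewcost,\vercost>0$. A \emph{policy} $\Alg$ repeatedly takes one of the following actions, chosen as a measurable function of its observations so far and of a random seed independent of the candidates.
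\begin{enumerate}[leftmargin=*]
\item \textbf{Generate.} Pay $\rewcost$, see the score of the next candidate, and put that candidate in the pool.
\item \textbf{Verify.} Pay $\vercost$, take a candidate $i$ out of the pool, and see $V_i$. If $V_i=1$, output $i$ and stop.
\end{enumerate}
Such a policy is \emph{sound}: it outputs only a candidate that has passed verification. If it generates $N_{\rm rew}$ times and verifies $N_{\rm ver}$ times, its cost is $J(\Alg)=\rewcost N_{\rm rew}+\vercost N_{\rm ver}$. We set $J(\Alg)=\infty$ if it never sees a positive label.
\end{definition}

We take a policy to be defined on all histories, extending it arbitrarily to those of probability zero.

\section{Distribution-Aware Benchmark}
\label{sec:benchmark}

The competitor may be designed for the instance at hand.

\begin{definition}
The \emph{distribution-aware optimum} is $J^\star(h^\star,\Dist)=\inf_\pi\EE[J(\pi)]$, where $\pi$ ranges over all policies, including those that depend on $(\Dist,h^\star)$.
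\end{definition}

Verifying every candidate on arrival has expected cost $(\rewcost+\vercost)/\Pr(V_1=1)$, so $J^\star$ is finite on feasible instances. This is all that Section~\ref{sec:adap} needs. For completeness we also record the exact value, which is \cite[Theorem~3.2]{DHK26}, and prove it in Appendix~\ref{app:benchmark}.

\begin{theorem}
\label{thm:benchmark}
For every feasible instance, exactly one $\tau^\star\in(0,1)$ satisfies
\[
\vercost\,\EE[(h^\star(R_1)-\tau^\star)_+]=\tau^\star\rewcost,
\]
and $J^\star(h^\star,\Dist)=\vercost/\tau^\star$. This cost is attained by any policy that verifies a new candidate $i$ at once when $h^\star(R_i)>\tau^\star$, abandons it when $h^\star(R_i)<\tau^\star$, and does either in case of equality.
\end{theorem}

\section{ADAP: Adaptive Policy}
\label{sec:adap}

\Adap is given only the two costs. Its guarantee rests on one assumption.

\begin{assumption}
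\label{ass:mono}
The function $h^\star$ is non-decreasing.
\end{assumption}

Algorithm~\ref{alg:adap} is \cite[Algorithm~1]{DHK26}, with their index pair $(a,b)$ written as $(b,j)$, where $j=b-a$. Iteration $s$ is called \emph{shell} $s$. Ties between scores may be broken by any rule that Definition~\ref{def:policy} allows.

\begin{algorithm}[h]
\caption{$\Ad$ \cite{DHK26}}
\label{alg:adap}
\begin{algorithmic}[1]
\Require costs $\rewcost,\vercost>0$
\State $\Pool\gets\emptyset$
\For{$s=0,1,2,\dots$}
  \State $L_s\gets 2^s\min\{\rewcost,\vercost\}$
  \State $\mathcal S_s\gets\{(b,j)\in\mathbb Z^2:\ 0\le j\le b,\ \ L_s\le \rewcost2^b+\vercost2^j<2L_s\}$
  \If{$\mathcal S_s\ne\emptyset$}
    \State $m_s\gets2\max\{2^b:(b,j)\in\mathcal S_s\}$, \quad $k_s\gets6\max\{2^j:(b,j)\in\mathcal S_s\}$
    \State Generate $m_s$ candidates and add them to $\Pool$
    \For{each of the top $\min\{k_s,|\Pool|\}$ candidates $i\in\Pool$, in decreasing order of score}
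      \State Verify $i$ and remove it from $\Pool$; \textbf{if} $V_i=1$ \textbf{then return} $i$
    \EndFor
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $\rewcost,\vercost>0$, and let $(\Dist,h^\star)$ be a feasible instance satisfying Assumption~\ref{ass:mono}. Then $\Ad$ is sound, and for every policy $\pi$, distribution-aware or not,
\begin{equation}
\label{eq:tail}
\Pr\bigl(J(\Ad)>32t\bigr)\le\Pr\bigl(J(\pi)>t\bigr)\qquad\text{for all }t\ge0 .
\end{equation}
In particular,
\[
\EE[J(\Ad)]\le32\,J^\star(h^\star,\Dist).
\]
\end{theorem}

\begin{remark}
By \eqref{eq:tail}, $\EE[\varphi(J(\Ad))]\le\EE[\varphi(32J(\pi))]$ for every non-decreasing $\varphi\ge0$. Thus \Adap is within a factor $32$ of the optimum for every quantile and every $L^p$ norm of the cost at once, even when these objectives have different optimal policies.
\end{remark}

\subsection{Main ideas behind the proof}

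The formal proof is in Appendix~\ref{app:adap}. It starts from the fact that a policy which is still running has seen only rejections. Once the scores and the seed are fixed, the policy therefore follows a fixed list of actions until it meets a positive label. Its chance of failing within a given budget is the product of $1-h^\star(R_i)$ over the candidates on that list which it can afford to verify.

Now fix a budget $t$, and take the shell $s$ with $L_s\le t<2L_s$. With this budget, any policy verifies at most $k_s$ of the first $m_s$ candidates. By monotonicity, the product is smallest when it picks the highest scores. Shell $s$ draws $m_s$ candidates and picks the highest scores from a pool that contains them, so it is no more likely to fail. Since shell costs grow geometrically, \Adap finishes shell $s$ having spent at most $32t$. This gives \eqref{eq:tail}, and integrating over $t$ gives the bound on the mean.

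\section{Conclusion and Limitations}

The guarantee for \Adap follows from comparing it with an arbitrary policy one budget at a time. The proof also shows that the multiplier $6$ in $k_s$, which supplies the slack for the Chernoff estimate in \cite{DHK26}, is larger than necessary: with $2$ in its place, the same argument gives the constant $16$. We do not claim that either constant is tight, and we do not settle the question in \cite{DHK26} of the best constant over all policies. Like the original theorem, our result assumes i.i.d.\ candidates, fixed unit costs and exact monotonicity. We have not revisited the results of \cite{DHK26} on the centered star number.

\appendix

\section{Related Work}
\label{app:related}

The works below are credited for ideas. None of their results is assumed in our proofs.

\paragraph{The original analysis.}
The model, the policy and the constant-factor theorem are due to \cite{DHK26}. We keep three elementary observations from their proof: the highest scores minimize the product of failure probabilities, doubling moves a pair to the next shell, and shell $s$ costs at most $16L_s$ (compare their Lemmas D.3, D.4 and D.6). Each is proved again where we use it. They bound the failure probability of a shell by an explicit exponential derived from a threshold policy. We bound it by the tail probability of an arbitrary competitor, which makes their other lemmas unnecessary.

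\paragraph{Doubling budgets.}
Blum et al.\ \cite{BCC+94} approximate the minimum latency problem by concatenating partial tours at geometrically growing scales. In stochastic covering problems, it is standard to compare the probabilities that an algorithm and the optimum are unfinished at proportional budgets, and then to integrate; see, for example, \cite{TGN23}. Our proof follows this pattern.

\paragraph{Searching for a first success.}
It is folklore that a search which stops at its first success is described by its all-negative branch. Close to our use of this fact, Al-Thani and Nagarajan \cite{AN25} show that, under a hard budget, adaptivity does not raise the chance of finding a value below a fixed threshold among independent variables. An all-negative path argument also appears in Song's work on joint generation and verification budgets \cite{Son26}.

\paragraph{Pandora's box.}
The equation for $\tau^\star$ is a reservation-value equation of the kind studied by Weitzman \cite{Wei79}. Appendix~\ref{app:benchmark} adapts the amortization argument that Kleinberg, Waggoner and Weyl \cite{KWW16} gave for Weitzman's theorem.

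\section{Appendix of Section~\ref{sec:benchmark}}
\label{app:benchmark}

This appendix is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:benchmark}]
The function $\tau\mapsto\vercost\EE[(h^\star(R_1)-\tau)_+]-\tau\rewcost$ is continuous, strictly decreasing, positive at $0$ and negative at $1$. Hence $\tau^\star$ exists and is unique.

Let $\pi$ have finite expected cost. Let $G_i$ and $A_i$ indicate that candidate $i$ is ever generated and ever verified, respectively, so that $A_i\le G_i$. The variable $G_i$ is determined by the seed and the earlier candidates, so it is independent of $R_i$. Changing $V_i$ alone does not change $A_i$, so $\EE[A_iV_i]=\EE[A_ih^\star(R_i)]$. Since $\sum_iA_iV_i=1$ almost surely,
\[
1-\tau^\star\EE[N_{\rm ver}]
=\sum_i\EE\bigl[A_i(h^\star(R_i)-\tau^\star)\bigr]
\le\sum_i\EE\bigl[G_i(h^\star(R_i)-\tau^\star)_+\bigr]
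=\frac{\tau^\star\rewcost}{\vercost}\,\EE[N_{\rm rew}].
\]
Rearranging gives $\EE[J(\pi)]\ge\vercost/\tau^\star$. A policy as in the statement has finite expected cost, because each new candidate ends the search with probability at least $\tau^\star\Pr(h^\star(R_1)>\tau^\star)>0$. For such a policy, the inequality above is an equality term by term.
\end{proof}

\section{Appendix of Section~\ref{sec:adap}}
\label{app:adap}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:adap} returns $i$ only after seeing $V_i=1$, so it is sound. Fix $\pi$ and $t$. If $t<\rewcost+\vercost$, the right side of \eqref{eq:tail} equals $1$. Otherwise, choose $s\ge0$ with $L_s\le t<2L_s$. Lemma~\ref{lem:shell}(a) below, with $n=v=1$, shows that $\mathcal S_s\neq\emptyset$. For finite sets $I$ and $B$ of indices, define
\[
f(I)=\prod_{i\in I}\bigl(1-h^\star(R_i)\bigr),
\qquad
F(B)=\min\{f(I):I\subseteq B,\ |I|\le k_s\}.
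\]
Both functions are non-increasing under inclusion.

\medskip\noindent\textbf{Step 1: Write tail probabilities as products.}
The \emph{rejection run} of a policy $\Alg$ is the sequence of actions it takes if every verification is answered with $0$. This run depends only on the scores and the seed. Let $I_\Alg(c)$ be the set of candidates verified in its longest initial segment of cost at most $c$. The real run agrees with the rejection run up to and including the first verification of a positive candidate. Hence $J(\Alg)>c$ if and only if $V_i=0$ for all $i\in I_\Alg(c)$. Given all the scores and the seed, this set is fixed and the labels are independent with means $h^\star(R_i)$. Therefore
\begin{equation}
\label{eq:product}
\Pr\bigl(J(\Alg)>c\bigr)=\EE\bigl[f(I_\Alg(c))\bigr]\qquad\text{for all }c\ge0 .
\end{equation}

\medskip\noindent\textbf{Step 2: Bound the tail of $\pi$ from below.}
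Suppose that the segment defining $I_\pi(t)$ contains $n$ generations and $v$ verifications. Then $I_\pi(t)\subseteq[n]$, $|I_\pi(t)|=v\le n$, and $\rewcost n+\vercost v\le t<2L_s$. If $v\ge1$, Lemma~\ref{lem:shell}(a) gives $I_\pi(t)\subseteq[m_s]$ and $|I_\pi(t)|\le k_s$. If $v=0$, both hold trivially. By \eqref{eq:product},
\[
\Pr\bigl(J(\pi)>t\bigr)\ge\EE\bigl[F([m_s])\bigr].
\]

\medskip\noindent\textbf{Step 3: Bound the tail of ADAP from above.}
In the rejection run of $\Ad$, shell $s$ generates a block $B$ of $m_s$ indices. This block is deterministic, since the batch sizes depend only on the costs. The shell then verifies the set $T$ of the top $\min\{k_s,|\Pool|\}$ candidates in a pool $\Pool\supseteq B$. By Assumption~\ref{ass:mono}, these candidates have the smallest factors $1-h^\star(R_i)\in[0,1]$ in the pool, so $f(T)=F(\Pool)\le F(B)$. By Lemma~\ref{lem:shell}(b) and $L_s\le t$, we have $T\subseteq I_{\Ad}(32t)$. By \eqref{eq:product},
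\[
\Pr\bigl(J(\Ad)>32t\bigr)\le\EE[f(T)]\le\EE[F(B)].
\]

\medskip\noindent\textbf{Step 4: Compare and integrate.}
The scores are i.i.d.\ and $|B|=m_s$, so $\EE[F(B)]=\EE[F([m_s])]$. This proves \eqref{eq:tail}. Consequently,
\[
\EE[J(\Ad)]
=32\int_0^\infty\Pr\bigl(J(\Ad)>32t\bigr)\,dt
\le32\int_0^\infty\Pr\bigl(J(\pi)>t\bigr)\,dt
=32\,\EE[J(\pi)].
\]
Taking the infimum over $\pi$ gives $\EE[J(\Ad)]\le32J^\star(h^\star,\Dist)$.
\end{proof}

\begin{lemma}[Shell sizes]
\label{lem:shell}
Let $s\ge0$ be an integer.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If integers $1\le v\le n$ satisfy $\rewcost n+\vercost v<2L_s$, then $\mathcal S_s\ne\emptyset$, $n\le m_s$ and $v\le k_s$.
\item Shells $0,\dots,s$, run to completion, cost at most $32L_s$ in total.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $b=\lfloor\log_2n\rfloor$ and $j=\lfloor\log_2v\rfloor$. Then $0\le j\le b$ and $0<\rewcost2^b+\vercost2^j<2L_s$. Adding $1$ to both exponents doubles this sum, so $(b+u,j+u)\in\mathcal S_s$ for some integer $u\ge0$. Hence $n<2^{b+1}\le m_s$ and $v<2^{j+1}\le k_s$.

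(b) Every $(b,j)\in\mathcal S_r$ has $\rewcost2^b<2L_r$ and $\vercost2^j<2L_r$. A nonempty shell $r$ therefore costs at most $\rewcost m_r+\vercost k_r\le(2+6)\cdot2L_r=16L_r$, and an empty shell costs nothing. Finally, $\sum_{r=0}^sL_r<2L_s$.
\end{proof}

\end{document}
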